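\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{\operatorname{top}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Voting with Coarse Beliefs: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leung, Lui, and Pass showed that, for a fixed set of candidates and a large electorate with coarse i.i.d.~beliefs and coarse utilities, plurality can be approximated by an anonymous strategy-proof rule that is Pareto efficient up to an exponentially small error. We give a simpler proof, consisting of one tail bound and one comparison of gain and loss. It uses a rule that reads only top choices, keeps their asymptotic parameters, and achieves \emph{exact} Pareto efficiency. The same tail bound handles their two original rules, with ties broken uniformly. We also give a short, self-contained proof of their companion impossibility theorem, with an error constant that does not depend on the number of candidates.
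\end{abstract}

\section{Introduction}

By the Gibbard-Satterthwaite theorem \cite{Gib73,Sat75}, a deterministic voting rule with three or more possible winners either has a dictator or sometimes rewards a lie. Randomization offers little relief \cite{Gib77}, and neither does uncertainty about the other ballots. McLennan \cite{McL11} proved that, with three or more candidates, random dictatorship is the only anonymous Pareto efficient rule under which honesty is optimal for every i.i.d.~belief about those ballots.

Leung, Lui, and Pass \cite{LLP14} found a way out. They assume that beliefs are \emph{coarse}, meaning that the probabilities lie on a grid of mesh at least $\alpha$, and that utilities differ by at least $\alpha$. They ask for truthfulness once the number $n$ of voters exceeds a polynomial in $1/\alpha$. Their main theorem provides anonymous rules that meet this requirement and elect a Pareto dominated candidate with exponentially small probability. In its precise form \cite[Section 3.3]{LLP14}, it also gives a rule whose winner almost always has nearly the most top-choice votes. This guarantee is what sets the rule apart from random dictatorship. We give a simpler proof of the theorem, including this guarantee, and remove the error in Pareto efficiency.

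\begin{theorem}[Informal; see Theorem \ref{thm:main}]
Fix the candidates and $0<\delta<1/2$. There is an anonymous, exactly Pareto efficient rule that is strategy-proof for $\alpha$-coarse i.i.d.~beliefs and $\alpha$-coarse utilities once $n\geq\mathrm{poly}(1/\alpha)$. On every profile, except with probability at most $e^{-n^{2\delta}/16}$, its winner is within $n^{1/2+\delta}$ top-choice votes of the plurality winner.
\end{theorem}

\paragraph{Arbitrary i.i.d.~beliefs.} The same authors show that relaxing efficiency alone does not escape McLennan's theorem. This second result of \cite{LLP14} later appeared separately as \cite{LLP15}. We simplify its proof as well. For $m$ candidates, their argument gives an error of $O(m\eps)$, and ours gives $3\eps$.

\begin{theorem}[Informal; see Theorem \ref{thm:impossibility}]
With three or more candidates, let $v$ be anonymous and strategy-proof for all i.i.d.~beliefs and all utilities. Suppose each candidate wins with probability at least $1-\eps$ on some profile where everyone ranks that candidate first. Then $v$ is $3\eps$-close to random dictatorship.
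\end{theorem}

\subsection{Our Construction}

The construction in \cite{LLP14} eliminates candidates in rounds, runs plurality on the survivors, and occasionally substitutes a ``punishing'' rule. Its analysis must follow the rounds, verify the incentives of the final vote, and show that the punishing rule penalizes every false ranking. Our proof needs none of these three steps.

\paragraph{Step 1: A shortlist that reads only top choices.} We draw the winner uniformly from the candidates whose top-choice count is close to the largest. Under a coarse belief, two expected counts are either equal or far apart, so a voter is nearly certain that she cannot change this shortlist. This observation is from \cite{LLP14}, and the shortlist is essentially the plurality case of the scoring-rule example in their Appendix D.

\paragraph{Step 2: Random dictatorship as the only penalty.} A lie that keeps the top choice has no effect on the shortlist, so it need not be penalized. Every other lie is penalized by random dictatorship, which we therefore run with a tiny probability. This is the new step. It makes the punishing rule unnecessary, and that rule was the sole source of inefficiency in \cite{LLP14}.

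\paragraph{Discussion.} Our rule chooses among close front-runners by lot, whereas the two rules featured in \cite{LLP14} hold a vote among them. Since those rules are of interest in their own right, we also derive their guarantees, under uniform tie-breaking, by a single argument from the same tail bound.

\subsection{Other Related Work}

Leung, Lui, and Pass take from Birrell and Pass \cite{BP11} the idea of cancelling a small gain from lying by a rarely applied penalty. N\'u\~nez and Pivato \cite{NP19} also construct truthful stochastic approximations of deterministic rules in large electorates. Majumdar and Sen \cite{MS04} showed how symmetry yields truthfulness under uniform beliefs; we use this idea only for the two original rules.

Our impossibility proof splits a rule into terms depending on one voter and terms depending on one pair of candidates. Such decompositions go back to Gibbard \cite{Gib77} and Barber\`a \cite{Bar79}. We obtain ours by performing two swaps in either order, as in Farace's recent short proof of Gibbard's theorem \cite[Lemma 1]{Far26}. Brandt, Lederer, and Romen \cite{BLR22} prove a different robust version of the random dictatorship theorem. These four papers assume that honesty is a dominant strategy, which we do not. The only outside result used in our proofs is Hoeffding's inequality.

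\subsection{Outline of Paper}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} treats the main theorem and then the original rules, and Section \ref{sec:impossibility} treats the impossibility theorem. The appendices prove the lemmas and the statement about the original rules. The whole proof of the main theorem is in Section \ref{sec:shortlist} and Appendix \ref{app:leads}.

\section{Preliminaries}
\label{sec:prelim}

We use the model of \cite{LLP14}. There are $n$ voters and a fixed set $\C$ of $m\geq2$ candidates. A \emph{ballot} is a strict total order on $\C$. The set of ballots is $\P$, and $\tp(P)$ is the first candidate on ballot $P$. A \emph{voting rule} $v$ maps each profile $\vec P=(P_1,\dots,P_n)$ to a lottery $v(\vec P)\in\R^{\C}$, which elects $x$ with probability $v(x,\vec P)$.

The rule is \emph{anonymous} if permuting the ballots does not change the lottery. It is \emph{$\eps$-Pareto efficient} if $v(y,\vec P)\leq\eps$ whenever some candidate $x$ is above $y$ on every ballot, and \emph{Pareto efficient} if this holds with $\eps=0$. We write $N_x$ for the number of ballots with top choice $x$. \emph{Random dictatorship} is the rule $v_{dict}(x,\vec P)=N_x/n$.

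We use Hoeffding's inequality \cite{Hoe63} in this form: if $X$ is binomial with at most $n$ trials and $s>0$, then $\Pr[|X-\E X|\geq s]\leq2e^{-2s^2/n}$.

\subsection{Beliefs and Strategy-Proofness}

A \emph{belief} is a distribution $\phi$ on $\P$. A voter $i$ who holds it regards the other ballots as $\vec P_{-i}\sim\phi^{n-1}$. A utility function $u:\C\to[0,1]$ is \emph{consistent} with $P$ if it strictly decreases down the ballot $P$. For a voter with true ballot $P$, consistent utility $u$, and belief $\phi$, the \emph{gain} from reporting $P'$ is
\[
\E\sum_{x\in\C}u(x)\bigl[v(x,(\vec P_{-i},P'))-v(x,(\vec P_{-i},P))\bigr].
\]
A rule is \emph{strategy-proof w.r.t.~all i.i.d.~beliefs} if no such gain is positive.

\section{Large-Scale Strategy-Proofness w.r.t.~Coarse i.i.d.~Beliefs}
\label{sec:main}

A belief is \emph{$\alpha$-coarse} if its masses are integer multiples of a common number $\beta\geq\alpha$. A utility function is \emph{$\alpha$-coarse} if its distinct values are at least $\alpha$ apart.

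\begin{definition}[\cite{LLP14}]
A rule defined for all $n$ is \emph{large-scale strategy-proof w.r.t.~coarse i.i.d.~beliefs}, with the polynomial $p$ as its \emph{rate}, if for all $\alpha>0$ and $n\geq p(1/\alpha)$, no voter with an $\alpha$-coarse belief and an $\alpha$-coarse utility has a report with positive gain.
\end{definition}

Throughout this section we fix $0<\delta<1/2$ and put
\[
t=n^{1/2+\delta},\qquad q=e^{-n^{2\delta}/16},\qquad d=\lceil 1/(1/2-\delta)\rceil.
\]
Constants in rates may depend on $m$ and $\delta$.

\subsection{The Shortlist Rule}
\label{sec:shortlist}

Say that $x$ \emph{leads} $y$ if $N_x-N_y>t$. The \emph{shortlist} consists of the candidates who have at least one top-choice vote and whom nobody leads. It is nonempty because it contains every plurality winner. Our rule $v_{short}$ is the following:
\begin{quote}
With probability $q$, run random dictatorship. Otherwise, elect a uniformly random member of the shortlist.
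\end{quote}

\begin{theorem}[Main theorem]
\label{thm:main}
The rule $v_{short}$ is anonymous and has these properties:
\begin{enumerate}
\item It is large-scale strategy-proof w.r.t.~coarse i.i.d.~beliefs, with rate $p(z)=O(z^d)$.
\item It is Pareto efficient.
\item On every profile, with probability at least $1-q$, its winner $x$ satisfies $N_x\geq\max_yN_y-t$.
\end{enumerate}
\end{theorem}

The proof uses one lemma, which says that a voter with a coarse belief can predict who leads whom, however she votes.

\begin{lemma}
\label{lem:leads}
Suppose $t\geq4$ and $\alpha n\geq2t$. Let $\phi$ be $\alpha$-coarse, and let $\pi_x=\Pr_{P\sim\phi}[\tp(P)=x]$. Except with probability at most $2mq^2$ over $\vec P_{-i}\sim\phi^{n-1}$, the following holds simultaneously for all ballots of voter $i$ and all $x,y\in\C$: $x$ leads $y$ if and only if $\pi_x>\pi_y$.
\end{lemma}

The lemma is a direct application of Hoeffding's inequality; see Appendix \ref{app:leads}.

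\begin{proof}[Proof of Theorem \ref{thm:main}]
Anonymity and Property 3 hold by definition. The winner is always some voter's top choice, which gives Property 2.

For Property 1, choose $n_0=n_0(m,\delta)$ so that $4\leq t<n/m$ and $2mn^2q\leq1$ for all $n\geq n_0$, and let $p(z)=n_0+(2z)^d$. If $n\geq p(1/\alpha)$, then $n/t\geq n^{1/d}\geq2/\alpha$. Hence Lemma \ref{lem:leads} applies, and $\alpha\geq1/n$.

A lie that keeps the voter's top choice changes nothing, so consider one that does not. Under random dictatorship it costs her at least $\alpha/n$. Since $t<n/m$, a candidate with no top-choice votes is always led. So by Lemma \ref{lem:leads}, except with probability at most $2mq^2$, the shortlist is the set of maximizers of $\pi$ whether or not she lies. Utilities lie in $[0,1]$, so her gain is at most
\[
2mq^2-\frac{q\alpha}{n}\ \leq\ \frac{q}{n^2}\,(2mn^2q-1)\ \leq\ 0.\qedhere
\]
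\end{proof}

\subsection{The Original Rules}
\label{sec:original}

For $S\subseteq\C$, say that $x$ \emph{leads $y$ in $S$} if $x$ leads $y$ after all ballots are restricted to $S$. The two rules featured in \cite{LLP14} start from $S=\C$. As long as some candidate leads another in $S$, they shrink $S$ as follows:
\begin{itemize}
\item \emph{Repeated plurality elimination}, $v_{pl}$, removes all candidates who are led in $S$.
\item \emph{Approximate instant-runoff}, $v_{irv}$, removes all candidates who lead nobody in $S$.
\end{itemize}
Both then run plurality on the ballots restricted to $S$. We break ties uniformly at random.\footnote{The tie-breaking is left unspecified in \cite{LLP14}, but the proof there uses that plurality is strategy-proof when all top choices are equally likely. This does not hold for every convention and every $n$. With two voters and tie-breaking priority $a,b,c$, a vote for $c$ gives the uniform lottery and a vote for $a$ elects $a$. A voter with $u(c)=1$, $u(a)=2/3$, and $u(b)=0$ then prefers to lie.} The \emph{punishing rule} $v_{punish}$ picks a uniformly random voter and elects her $j$th choice with probability $(m-j)/\binom m2$. For $v\in\{v_{pl},v_{irv}\}$, let $v'=(1-q)v+q\,v_{punish}$.

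\begin{theorem}
\label{thm:original}
With uniform tie-breaking, $v'_{pl}$ and $v'_{irv}$ are anonymous, $q$-Pareto efficient, and large-scale strategy-proof w.r.t.~coarse i.i.d.~beliefs, with rate $O(z^d)$. The rule $v'_{pl}$ also has Property 3 of Theorem \ref{thm:main}.
\end{theorem}

These are the two concluding theorems of \cite[Section 3.3]{LLP14}, with their constant $C$ equal to $1/16$. The proof, in Appendix \ref{app:original}, applies Lemma \ref{lem:leads} to all subsets at once, which fixes the entire course of either elimination.

\section{Impossibility for Arbitrary i.i.d.~Beliefs}
\label{sec:impossibility}

This section is independent of Section \ref{sec:main}, and $n\geq1$ is now fixed.

\begin{definition}[\cite{LLP14}]
A rule $v$ satisfies \emph{$\eps$-super-weak unanimity} if each candidate $x$ has $v(x,\vec P)\geq1-\eps$ on at least one profile $\vec P$ whose ballots all have top choice $x$. Two rules are \emph{$\eps$-close} if, on every profile, each candidate's winning probabilities under them differ by at most $\eps$.
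\end{definition}

\begin{theorem}
\label{thm:impossibility}
Let $m\geq3$. If $v$ is anonymous, is strategy-proof w.r.t.~all i.i.d.~beliefs, and satisfies $\eps$-super-weak unanimity, then $v$ is $3\eps$-close to $v_{dict}$.
\end{theorem}

The proof in \cite{LLP14,LLP15} shows in turn that $v$ is approximately determined by top choices, approximately symmetric in the candidates, and approximately additive, and it ends with a doubling argument. We replace this chain of estimates by one exact identity, obtained after subtracting from $v$ an average of its values on \emph{constant} profiles $(P,\dots,P)$.

An \emph{$xy$-swap} takes a ballot on which $x$ is immediately below $y$ and exchanges the two. Any ballot can be turned into any other by swapping, once each, just the pairs on which they disagree. Let $e_x\in\R^{\C}$ be the unit vector of $x$. Call a function $\P^n\to\R^{\C}$ \emph{local} if, for all $x\neq y$, every $xy$-swap by one voter changes its value by a multiple of $e_x-e_y$. The first lemma is due to McLennan \cite{McL11}.

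\begin{lemma}
\label{lem:local}
An anonymous rule that is strategy-proof w.r.t.~all i.i.d.~beliefs is local.
\end{lemma}

Let $n_{xy}(\vec P)$ be the number of ballots that rank $x$ above $y$.

\begin{lemma}
\label{lem:pairs}
Let $w:\P^n\to\R^{\C}$ be anonymous, local, and zero on constant profiles. Then there are functions $h_{xy}:\{0,\dots,n\}\to\R$ with $h_{xy}(0)=0$ such that, for all $x$ and $\vec P$,
\[
w(x,\vec P)=\sum_{y\neq x}h_{xy}\bigl(n_{xy}(\vec P)\bigr).
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:impossibility}.

\begin{proof}[Proof of Theorem \ref{thm:impossibility}]
The profiles with a common top choice $c$ are connected by swaps that do not involve $c$. By Lemma \ref{lem:local} and $\eps$-super-weak unanimity, $c$ wins with probability at least $1-\eps$ on all of them. Consequently the rule
\[
\bar v(\vec P)=\frac1n\sum_{i=1}^n v(P_i,\dots,P_i)
\]
is $\eps$-close to $v_{dict}$. It is also local, since one swap changes $\bar v$ by $1/n$ times the effect on $v$ of $n$ such swaps. Thus Lemma \ref{lem:pairs} applies to $w=v-\bar v$.

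Fix $x$ and $\vec P$. As $m\geq3$, we can partition $\C\setminus\{x\}$ into nonempty sets $Y$ and $Z$. Form $\vec P^Y$ by moving the members of $Y$, in one fixed order, to the top of every ballot. This makes $n_{xy}=0$ for $y\in Y$ and preserves $n_{xz}$ for $z\in Z$. Form $\vec P^Z$ likewise. Lemma \ref{lem:pairs} gives
\[
w(x,\vec P)=w(x,\vec P^Y)+w(x,\vec P^Z).
\]
Each profile on the right has a common top choice other than $x$, so at each of them both $v(x,\cdot)$ and $\bar v(x,\cdot)$ lie in $[0,\eps]$. Hence $|w(x,\vec P)|\leq2\eps$, and $v=\bar v+w$ is $3\eps$-close to $v_{dict}$.
\end{proof}

\begin{thebibliography}{McL11}

\bibitem[Bar79]{Bar79}
S.~Barber\`a, \emph{Majority and positional voting in a probabilistic framework}, Review of Economic Studies 46 (1979), 379--389.

\bibitem[BLR22]{BLR22}
F.~Brandt, P.~Lederer, and R.~Romen, \emph{Relaxed notions of Condorcet-consistency and efficiency for strategyproof social decision schemes}, arXiv:2201.10418, 2022.

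\bibitem[BP11]{BP11}
E.~Birrell and R.~Pass, \emph{Approximately strategy-proof voting}, Proceedings of IJCAI, 2011.

\bibitem[Far26]{Far26}
G.~Farace, \emph{Rows and columns: Gibbard's theorems on restricted domains}, arXiv:2612.31716, 2026.

\bibitem[Gib73]{Gib73}
A.~Gibbard, \emph{Manipulation of voting schemes: A general result}, Econometrica 41 (1973), 587--601.

\bibitem[Gib77]{Gib77}
A.~Gibbard, \emph{Manipulation of schemes that mix voting with chance}, Econometrica 45 (1977), 665--681.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, Journal of the American Statistical Association 58 (1963), 13--30.

\bibitem[LLP14]{LLP14}
S.~Leung, E.~Lui, and R.~Pass, \emph{Voting with coarse beliefs}, arXiv:1405.5827, 2014. Section references are to the version that includes the impossibility theorem.

\bibitem[LLP15]{LLP15}
S.~Leung, E.~Lui, and R.~Pass, \emph{Stronger impossibility results for strategy-proof voting with i.i.d.~beliefs}, arXiv:1504.02514, 2015.

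\bibitem[McL11]{McL11}
A.~McLennan, \emph{Manipulation in elections with uncertain preferences}, Journal of Mathematical Economics 47 (2011), 370--375.

\bibitem[MS04]{MS04}
D.~Majumdar and A.~Sen, \emph{Ordinally Bayesian incentive compatible voting rules}, Econometrica 72 (2004), 523--540.

\bibitem[NP19]{NP19}
M.~N\'u\~nez and M.~Pivato, \emph{Truth-revealing voting rules for large populations}, Games and Economic Behavior 113 (2019), 285--305.

\bibitem[Sat75]{Sat75}
M.~A.~Satterthwaite, \emph{Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions}, Journal of Economic Theory 10 (1975), 187--217.

\end{thebibliography}

\appendix

\section{Proof for Section \ref{sec:shortlist}}
\label{app:leads}

\begin{proof}[Proof of Lemma \ref{lem:leads}]
The number of other voters with top choice $x$ is binomial with mean $(n-1)\pi_x$. By Hoeffding's inequality and a union bound, all $m$ of these numbers differ from their means by less than $t/4$, except with probability at most $2me^{-t^2/(8n)}=2mq^2$. In that case, whatever voter $i$ reports,
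\[
|N_x-n\pi_x|<t/4+1\leq t/2\qquad\text{for every }x.
\]
So $N_x-N_y$ differs from $n(\pi_x-\pi_y)$ by less than $t$. If $\pi_x\leq\pi_y$, this gives $N_x-N_y<t$. If $\pi_x>\pi_y$, then $\pi_x-\pi_y$ is a positive multiple of some $\beta\geq\alpha$, so $N_x-N_y>\alpha n-t\geq t$.
\end{proof}

\section{Proof for Section \ref{sec:original}}
\label{app:original}

\begin{proof}[Proof of Theorem \ref{thm:original}]
Let $v\in\{v_{pl},v_{irv}\}$. Anonymity is clear. The winner of $v_{pl}$ is not led in $\C$, which gives Property 3. If every ballot ranks $x$ above $y$, then $y$ has no top-choice votes while $x$ remains. So $y$ is removed no later than $x$, or else loses the final vote. Thus $v$ is Pareto efficient and $v'$ is $q$-Pareto efficient.

For the incentives, take $p$ as in the proof of Theorem \ref{thm:main}, enlarging $n_0$ so that $2^{m+2}m^3n^2q\leq1$ for all $n\geq n_0$. Fix $n\geq p(1/\alpha)$, a voter with $\alpha$-coarse $\phi$ and $u$, and a false report.

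\emph{The gain under $v$.} The restriction of $\phi$ to any nonempty $S\subseteq\C$ is $\alpha$-coarse. Apply Lemma \ref{lem:leads} to all these restrictions. Except with probability at most $2^{m+1}mq^2$, and whatever the voter reports, $x$ leads $y$ in $S$ exactly when $x$ is more likely than $y$ to be first in $S$ under $\phi$. The elimination then ends at a set $A$ determined by $\phi$ alone. By the stopping condition, all members of $A$ are equally likely to be first in $A$.

Compare $v$ with the rule that always runs plurality on this fixed set $A$. By symmetry, under that rule a vote for $a\in A$ elects $a$ with some probability $\rho$ and each other member with some probability $\rho'$, neither depending on $a$ (take $\rho'=0$ if $|A|=1$). Without this vote, $a$ would win with probability $1/|A|$, and the vote cannot hurt $a$. Hence $\rho\geq1/|A|\geq\rho'$. The voter's expected utility, $\rho'\sum_{x\in A}u(x)+(\rho-\rho')u(a)$, is therefore largest when she is truthful. For each report, the expected utilities under the two rules differ by at most $2^{m+1}mq^2$. So her gain under $v$ is at most $2^{m+2}mq^2$.

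\emph{The loss under $v_{punish}$.} A voter's $j$th choice is above $m-j$ candidates. So $v_{punish}$ amounts to drawing a uniform voter and a uniform pair of candidates and electing the one she ranks higher. (This is a standard description of the randomized Borda rule; see \cite{BLR22}.) A lie helps on no pair and reverses at least one, so it costs at least $\alpha/\bigl(n\binom m2\bigr)\geq1/(m^2n^2)$.

The gain under $v'$ is thus at most $2^{m+2}mq^2-q/(m^2n^2)\leq0$.
\end{proof}

\section{Proofs for Section \ref{sec:impossibility}}
\label{app:impossibility}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let an $xy$-swap turn $P$ into $P'$, and put $D(\vec P_{-i})=v(\vec P_{-i},P')-v(\vec P_{-i},P)$. Suppose $U\subseteq\C$ is an initial segment of both ballots. Its indicator function is a limit of utilities consistent with $P$, and also of utilities consistent with $P'$. Strategy-proofness in the two directions gives $\sum_{z\in U}\E D_z=0$ under every belief $\phi$. For $z\notin\{x,y\}$, the set $\{z\}$ is the difference of two such segments, so $\E D_z=0$.

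Now $\E D_z$ is a homogeneous polynomial in the masses of $\phi$. It vanishes on the simplex, hence on the positive orthant, hence identically. By anonymity, each value $D_z(\vec P_{-i})$ times a positive multinomial coefficient is a coefficient of this polynomial. So $D_z=0$ everywhere. Since the coordinates of $D$ sum to zero, $D$ is a multiple of $e_x-e_y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
Fix $x\neq y$. Suppose that at some profile one voter can make an $xy$-swap $s$, specified by her ballot before and after, and another voter can make an $ab$-swap $s'$. Let $s$ change $w$ by $\lambda(e_x-e_y)$ if it is made first, and by $\lambda'(e_x-e_y)$ if it is made second. Define $\mu$ and $\mu'$ likewise for $s'$. Both orders reach the same profile, so
\begin{equation}
\label{eq:commute}
(\lambda'-\lambda)(e_x-e_y)=(\mu'-\mu)(e_a-e_b).
\end{equation}
If $\{a,b\}\neq\{x,y\}$, the two vectors are linearly independent, and $\lambda'=\lambda$. Thus the other ballots affect $\lambda$ only through how they order $x$ and $y$. By anonymity we may write $\lambda=\lambda(s,k)$, where $k\in\{0,\dots,n-1\}$ is the number of other ballots with $x$ above $y$.

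If $s'$ is also an $xy$-swap, then \eqref{eq:commute} reads
\[
\lambda(s,k+1)-\lambda(s,k)=\lambda(s',k+1)-\lambda(s',k)\qquad(0\leq k\leq n-2),
\]
so $\lambda(s,k)-\lambda(s',k)$ does not depend on $k$. But $\sum_{k=0}^{n-1}\lambda(s,k)=0$ for every $s$, because all $n$ voters making $s$ in turn leads from one constant profile to another. Hence $\lambda(s,k)=\lambda(s',k)$. Call this common value $\lambda_{xy}(k)$, and put $h_{xy}(k)=\sum_{0\leq\ell<k}\lambda_{xy}(\ell)$.

Finally, start from a constant profile with $x$ last, where $w=0$, and reach $\vec P$ by swapping each disagreeing pair once on each ballot. Swaps that do not involve $x$ leave $w(x,\cdot)$ unchanged, and $x$ only moves up. For each $y\neq x$ there are $n_{xy}(\vec P)$ $xy$-swaps. They add $\lambda_{xy}(0),\lambda_{xy}(1),\dots$ in turn, for a total of $h_{xy}(n_{xy}(\vec P))$.
\end{proof}

\end{document}
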